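# Minimal deadlines for multi-agent tasks under pairwise position feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how quickly $N$ double integrators can be brought to a target region that only some of them know, without exceeding an input bound. The agents move in dimension at least two and start at rest anywhere in a ball around the target, whose radius is a fixed multiple, at least eight, of the target radius. Each input is an unsaturated sum of central forces from the neighbors, a nonnegative damping of the agent's own velocity and, for informed agents, a force that vanishes at the target center. The coupling and the damping are common to all agents and may vary in time. The coupling may be nonlinear.

Under a root-mean-square input bound, the shortest deadline that such a law can guarantee on all connected undirected graphs is shown to be $\Theta(\log N)$. The lower bound holds even on a known grid. Under a bound on every single input, the shortest deadline for linear couplings with nonnegative gains is $\Theta(\log^{3/2}N)$. Under the same bound, the prescribed performance coupling of Yu and Dimarogonas, with a common performance function, needs a deadline of at least $N^{1/12}$ for large $N$.

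## I. INTRODUCTION

A scheduler that assigns deadlines to a group of robots has to know which deadlines the underlying controller can meet. Yu and Dimarogonas [1] combine task scheduling with prescribed performance control (PPC) [2], [3]. In their scheme only the active agents know the target and no agent knows the graph. A passive agent measures relative positions and its own velocity. Any deadline can be met, but the inputs are only shown to be finite. For bounded inputs, they propose to insert a minimal transition time into the scheduler, and they leave this time undetermined [1, Remark 7].

The same issue arises in prescribed-time consensus, where time-varying gains enforce a deadline [4]. The growth of the peak input with the number of agents was examined numerically in [5] and is discussed qualitatively in the review [6]. Limits of prescribed-time regulation in terms of a gain budget are given in [7]. For networks, the closest limitations concern coherence under linear time-invariant feedback [8], peaking in platoons [9], and the number of rounds needed by discrete-time averaging [10]. To our knowledge, no bound that grows with $N$ is known for the input-constrained deadline when the coupling may be nonlinear, time-varying and of unrestricted gain.

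This paper gives such bounds for *pairwise laws*. These have the structure of the controller in [1], with a coupling and a damping common to all agents (Section III). For a fixed task and input bound, the results are the following.

i) Every pairwise law needs a deadline of order $\log N$, even on a known grid and even if only the root-mean-square (RMS) input is bounded. An explicit linear law attains this order on all connected graphs.

ii) If each input is bounded, the optimal order on unknown graphs is $\log^{3/2}N$ for linear laws with nonnegative gains.

iii) If each input is bounded, the coupling of [1] with a common performance function needs a deadline polynomial in $N$.

Thus the deadline of that controller can be reduced from polynomial to polylogarithmic, but not below logarithmic within the same structure.

Sections II and III fix the notation and the problem. Section IV states the main results, Section V gives two examples, and Section VI concludes. Proofs are collected in the Appendix.

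## II. PRELIMINARIES

### A. Notation

The Euclidean norm is $\|\cdot\|$. For a stack vector $z=(z_1,\dots,z_N)$ with $z_i\in\mathbb R^n$, let
$$|z|_\infty=\max_i\|z_i\|,\qquad |z|_2=\Big(\frac1N\sum_i\|z_i\|^2\Big)^{1/2}.$$
Then $|z|_2\le|z|_\infty\le\sqrt N|z|_2$. An $N\times N$ matrix $B$ acts on the agent index, and $|Bz|_p\le\|B\|_p|z|_p$. Here $\|B\|_2$ is the spectral norm and $\|B\|_\infty$ is the largest absolute row sum. We identify a fixed plane through the origin of $\mathbb R^n$ with $\mathbb C$. Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change.

### B. Graph Theory

Graphs are simple, undirected and connected. The neighbor set of node $i$ is $\mathcal N_i$, the Laplacian is $L$, and $\mathcal C_\ell$ is the cycle on $\ell$ nodes. In the Cartesian product $\mathcal G\square\mathcal H$, two pairs are adjacent if they agree in one coordinate and are adjacent in the other.

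A *network* is a graph with a nonempty set of active nodes. Put $h_i=1$ for active nodes and $h_i=0$ otherwise, and let $A=L+\operatorname{diag}(h_i)$. If there are at most $N$ nodes, then
$$N^{-2}I\preceq A\preceq 2NI. \tag{1}$$
The upper bound follows from the row sums. For the lower bound, the Cauchy–Schwarz inequality along a path from $i$ to an active node gives $f_i^2\le Nf^TAf$, and we sum over $i$.

## III. PROBLEM FORMULATION

### A. Agent dynamics and control laws

The agents obey $\dot x_i=v_i$, $\dot v_i=u_i$ in $\mathbb R^n$, where $n\ge2$. The target center is the origin, and $x_{ij}=x_i-x_j$.

**Definition 1.** A *pairwise law* on $[0,T]$ is
$$u_i=-\sum_{j\in\mathcal N_i}F(t,\|x_{ij}\|)\frac{x_{ij}}{\|x_{ij}\|}-h_i\,g(t,x_i)-K(t)v_i, \tag{2}$$
where a term with $x_{ij}=0$ is zero and the following conditions hold.

- $F(t,s)$ is defined for $|s|<\gamma(t)$ and $g(t,z)$ for $\|z\|<\beta(t)$, with continuous $\gamma,\beta:[0,T]\to(0,\infty]$.
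- $F$ and $g$ are continuous, and locally Lipschitz in the second argument.
- $F$ is odd in $s$, $g(t,0)=0$, and $K$ is continuous and nonnegative.

The law is *linear* if $F(t,s)=k(t)s$ for all $s$, with $k\ge0$.

In general $F$ need not be monotone, attractive or bounded. Consider the deadline controller of [1] (Case I there), with a common performance function $\gamma$ and a common damping gain. It is the pairwise law with
$$F(t,s)=\frac1{\gamma(t)}W'\Big(\frac{s}{\gamma(t)}\Big)\quad(s\ge0),\qquad W(\xi)=\tfrac12\ln^2(1-\xi), \tag{3}$$
and with $g$ of the same form.

### B. Task specification

The target region is the ball of radius $r$ about the origin. Let $R\ge8r$ bound the initial distances to the origin, and let $U>0$ be the input bound.

**Definition 2.** Let $p\in\{2,\infty\}$. A law is *$p$-admissible with deadline $T$* on a network if, whenever $|x(0)|_\infty\le R$ and $v(0)=0$, the solution exists on $[0,T]$ and
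$$|u(t)|_p\le U\quad\text{for all }t\in[0,T],\qquad |x(T)|_\infty\le r.$$

The terminal requirement is condition C2 of [1]. Every $\infty$-admissible law is $2$-admissible.

**Remark 1.** Definition 2 differs from the task execution in [1] in two respects, and our lower bounds use both. First, the law remains in force until the deadline. Second, some agents may start inside the target region, which [1, Assumption 1] excludes.

**Problem 1.** Determine the order in $N$ of the shortest deadline for which one pairwise law is $p$-admissible on every network with at most $N$ agents. The law may depend on $N,R,r$ and $U$.

## IV. SOLUTION

### A. A lower bound for all pairwise laws

**Theorem 1.** Let $N=\ell^2$ with $\ell\ge3$. If a pairwise law is $2$-admissible with deadline $T$ on the toroidal grid $\mathcal C_\ell\square\mathcal C_\ell$ with one active agent, then
$$T\ge\frac1{28}\ln\Big(\frac N4\Big)\sqrt{\frac RU}.$$

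The proof uses exact solutions built from regular polygons, whose edge lengths range over about $\log N$ scales. As long as the largest polygon of one scale has not contracted, the input bound limits $F$ at all substantially shorter lengths. This delays the next scale by a fixed time, and the delays add up.

### B. Controller synthesis

Let $\Lambda=NR/r$. For an integer $\nu\ge8$ and a rate $\theta>0$, consider
$$u_i=-\nu\theta^2\Lambda^{-12}e^{\theta t}\Big(\sum_{j\in\mathcal N_i}x_{ij}+h_ix_i\Big)-\nu\theta v_i,\qquad T=\frac{16\ln\Lambda}{\theta}. \tag{4}$$

**Theorem 2.** There are absolute constants $N_0$ and $c_0>0$ such that the following holds for $N\ge N_0$. Take $\nu=8$ if $p=2$ and $\nu=\lceil\ln N\rceil$ if $p=\infty$, and let $\theta=c_0\sqrt{U/(\nu R)}$. Then (4) is $p$-admissible on every network with at most $N$ agents, with deadline
$$T=\frac{16}{c_0}\sqrt\nu\,\ln\Big(\frac{NR}r\Big)\sqrt{\frac RU}.$$

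**Remark 2.** Like the controller of [1], the law (4) uses $N$ but not the graph. It does not confine the edges to prescribed performance bounds. Its final coupling gain is polynomial in $\Lambda$, and measurement noise is not considered here.

### C. Optimality among linear laws

The additional factor $\sqrt{\ln N}$ for $p=\infty$ cannot be removed by any choice of nonnegative gain and damping schedules.

**Theorem 3.** There are absolute constants $N_0$ and $c>0$ such that the following holds for $N\ge N_0$. If a linear law is $\infty$-admissible with deadline $T$ on every network with at most $N$ agents, then
$$T\ge c\,(\ln N)^{3/2}\sqrt{\frac RU}.$$

Here the polygons are replaced by binary trees whose levels are wound around a circle. Each of about $\log N$ scales then forces some agent to make about $\sqrt{\log N}$ full turns at a radius comparable to $R$. Different scales do so during disjoint time intervals.

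**Corollary 1.** For fixed $R/r$, the answer to Problem 1 for $p=2$ is $\Theta(\ln N)\sqrt{R/U}$. For $p=\infty$ and linear laws, it is $\Theta((\ln N)^{3/2})\sqrt{R/U}$.

**Remark 3.** The proof of Theorem 2 uses the sector of analyticity of symmetric Markov semigroups, due to Liskevich and Perelmuter [11]. The test vectors for Theorem 3 are pseudo-eigenvectors of the kind familiar from Toeplitz matrices [12]. A related factor $\sqrt{\log N}$ occurs in the hitting probabilities of random walks on trees [13].

**Remark 4 (tuning to the initial state).** In [1], an agent may choose its performance function from the length of its longest initial edge. An active agent may also choose $\beta$ from its initial distance to the target. If all agents use the same tuning rule and $K$ remains common, this does not evade Theorems 1 and 3, or Theorem 4 below, provided $R\ge32r$.

To see this, note that the active agent stays at the origin in every test motion of our proofs. Take these motions with $R/4$ in place of $R$, and replace the graph $\mathcal G$ by $\mathcal G\square\mathcal C_4$. Add to each motion the motion on $\mathcal C_4$, without active agents, that starts from rest at $0,R/2,0,-R/2$. Its first node stays at the origin, and we place the active agent in that copy of $\mathcal G$. Every agent now has longest initial edge $R/2$, so the tuning returns the same law in all tests. Each edge sees only one of the two motions, so their sum is the closed-loop solution. Averaging over $\mathcal C_4$ gives the input and terminal bounds for the original test motion. The proofs then apply, with four times as many agents and $R/4$ in place of $R$.

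## V. EXAMPLES

The first example shows that the coupling (3) is far from optimal, whatever the shape of the performance function. Let $M=\lfloor(N-3)/2\rfloor$. Let $\mathcal T_N$ be the tree in which one active agent is adjacent to two passive hubs, each carrying $M$ passive leaves.

**Theorem 4.** Fix $R,r,U$, and let $N$ be sufficiently large in terms of these. Consider a pairwise law with coupling (3), where $\gamma$ is finite, nonincreasing and continuously differentiable. If the law is $\infty$-admissible with deadline $T$ on $\mathcal T_N$, then $T\ge N^{1/12}$.

The leaves hold a hub almost still until the performance bound is very close to it. The hub then has little room to accelerate, so the bound must move slowly. The theorem concerns (3) as normalized in [1], without an additional $N$-dependent multiplier.

The second example shows that the absence of relative velocity measurements is essential in Theorem 1. It uses a combined position and velocity error, as in [3]. Note that no controller can guarantee a deadline below $\sqrt{2(R-r)/U}$ for $p=\infty$.

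**Proposition 1.** For every $N$ and every $T>\sqrt{2(R-r)/U}$, there are a constant $k$ and a function $b$ such that $u=-kA(v+b(t)x)$ is $\infty$-admissible with deadline $T$ on every network with at most $N$ agents.

## VI. CONCLUSIONS

For pairwise laws, and guarantees in the sense of Definition 2, the transition time that a scheduler must reserve grows with the size of the group. Its order is $\log N$ under an RMS input bound. Under a peak bound it is $\log^{3/2}N$ for linear laws, and at least polynomial for the coupling (3). For general nonlinear pairwise laws under a peak bound, we have only shown that the order lies between $\log N$ and $\log^{3/2}N$. Closing this gap remains open.

## APPENDIX

For a continuous function $f$, let $\Gamma f$ be the solution of $\ddot y+K\dot y=f$ with $y(0)=\dot y(0)=0$. Then
$$(\Gamma f)(t)=\int_0^tG(t,s)f(s)\,ds,\qquad G(t,s)=\int_s^te^{-\int_s^\tau K}\,d\tau\in[0,t-s].$$
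If $f\ge0$, then $\Gamma f$ is nondecreasing.

We also use a Landau-type inequality. If a scalar function $y$ satisfies $\dot y(0)=0$, $|\ddot y|\le U$ and $|y-y(0)|\le\delta$ on $[0,t_0]$, then
$$|\dot y|\le2\sqrt{U\delta}\quad\text{on }[0,t_0]. \tag{5}$$
Indeed, speed $V$ at some time forces a displacement of at least $V^2/(2U)$ during the preceding $V/U$ time units.

A *free motion* on a graph $\mathcal H$ is a solution $q$ of the closed loop (2) with all $h_i=0$, starting from rest. The edge forces cancel in pairs, so its mean position $\bar q$ is constant.

**Lemma 1.** Let a pairwise law be $p$-admissible with deadline $T$ on $\mathcal H\square\mathcal H$, with a single active agent of the form $(o,o)$. Then every free motion on $\mathcal H$ with $|q(0)|_\infty\le R/2$ exists on $[0,T]$ and satisfies $|\ddot q(t)|_p\le U$ and $\max_a\|q_a(T)-\bar q\|\le r$.

*Proof.* Put $x_{(a,b)}=q_a-q_b$. Edges in the first coordinate have the relative positions of $q$, and edges in the second have those of $-q$. Also $x_{(o,o)}\equiv0$, so $g$ contributes nothing. By uniqueness, $x$ is the closed-loop solution, and $|x(0)|_\infty\le R$. Since that solution exists on $[0,T]$, the edge lengths of $q$ stay in a compact subset of the domain of $F$. Hence $q$ extends to $[0,T]$. Finally, $q_a-\bar q$ is the average of $x_{(a,b)}$ over $b$, and both bounds follow by convexity. $\square$

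### Proof of Theorem 1

Choose units so that $R=2$ and $U=1$. Then $r\le1/4$, and the time unit is $\sqrt{R/(2U)}$. Since the grid is vertex-transitive, Lemma 1 applies with $\mathcal H=\mathcal C_\ell$.

*Step 1: polygons.* For an integer $1\le b\le\ell/2$, put $\kappa=2\sin(\pi b/\ell)$. The configuration $q_a=\rho(t)e^{2\pi\mathrm i ab/\ell}$, with real $\rho$, has all edge lengths equal to $\kappa|\rho|$ and satisfies $Lq=\kappa^2q$. It is therefore a free motion if
$$\ddot\rho+K\dot\rho=-\kappa F(t,\kappa\rho),\qquad\dot\rho(0)=0. \tag{6}$$
By Lemma 1, for each $\rho(0)\in[0,1]$ the solution exists on $[0,T]$, with $|\ddot\rho|\le1$ and $|\rho(T)|\le1/4$.

Let $b$ run through the powers of $7$ not exceeding $\ell/2$. This gives values $\kappa_1>\dots>\kappa_J$ with $J\ge\log_7(\ell/2)$. We have $\kappa_j\ge4\kappa_{j+1}$, because $\sin7y\ge14y/\pi\ge4\sin y$ for $0\le7y\le\pi/2$. Define
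$$f_j(t)=\kappa_j\max_{|\rho|\le2}|F(t,\kappa_j\rho)|,$$
with $f_j(t)=\infty$ if $2\kappa_j\ge\gamma(t)$. Let $t_j$ be the supremum of those $t\in[0,T]$ for which $f_j$ is finite on $[0,t]$ and $(\Gamma f_j)(t)\le1/4$. Put $t_j=0$ if there is no such $t$.

*Step 2: a bound on the coupling.* Consider (6) with $\kappa=\kappa_j$ and $\rho(0)\in[0,1]$. For $t<t_j$, as long as $|\rho|\le2$, we have $|\rho-\rho(0)|\le\Gamma f_j\le1/4$. Hence $|\rho-\rho(0)|\le1/4$ on all of $[0,t_j]$, and (5) gives $|\dot\rho|\le1$ there. Up to time $\min\{T,t_j+1/5\}$, it follows that
$$|\dot\rho|\le\tfrac65,\qquad|\rho-\rho(0)|\le\tfrac14+\tfrac15+\tfrac1{50}<\tfrac12.$$
The solution starting at $1$ thus stays above $1/2$. In particular, $t_j+1/5<T$.

The solution starting at $0$ stays at $0$. By continuous dependence, at each time $t\le t_j+1/5$ every value in $[0,1/2]$ is taken by one of these solutions. So $F(t,\kappa_j\rho)$ is defined for $|\rho|\le1/2$, and (6) gives $\kappa_j|F(t,\kappa_j\rho)|\le1+\frac65K(t)$ there. Since $\kappa_j\ge4\kappa_{j+1}$,
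$$4f_{j+1}\le1+\tfrac65K\quad\text{on }[0,t_j+\tfrac15]. \tag{7}$$

*Step 3: the next scale is delayed.* Put $\sigma=4\Gamma f_{j+1}$. Then $\dot\sigma\ge0$, and $\sigma(t_j)\le1/4$ because $4f_{j+1}\le f_j$. By (7), $\ddot\sigma\le1$ whenever $\dot\sigma\ge6/5$.

If $V=\dot\sigma(t_j)$ exceeds $6/5$, then $\dot\sigma(t_j-s)\ge V-s$ for $0\le s\le V-6/5$. Integration gives $(V^2-36/25)/2\le1/4$. In every case, therefore, $V\le7/5$. Hence $\dot\sigma\le8/5$ on $[t_j,t_j+1/5]$, and
$$\sigma(t_j+\tfrac15)\le\tfrac14+\tfrac8{25}<1.$$
This means that $t_{j+1}\ge t_j+1/5$.

Together with $T>t_J+1/5$, we obtain $T\ge J/5$. In the original units,
$$T\ge\frac{\ln(N/4)}{10\sqrt2\,\ln7}\sqrt{\frac RU},$$
and $10\sqrt2\ln7<28$. $\square$

### Proof of Theorem 2

The next lemma follows from the analyticity theorem of [11]. We include the short proof for graphs.

**Lemma 2.** On a network with at most $N$ agents, for $a>0$ and $\eta\in\mathbb R$,
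$$\|e^{-aA/(1+\mathrm i\eta)}\|_2\le1,\qquad\|e^{-aA/(1+\mathrm i\eta)}\|_\infty\le(1+\eta^2)^{(\ln N)/4}.$$

*Proof.* The first bound follows from the spectral theorem. For the second, we may assume $\eta\ne0$ by continuity. Put $\alpha=-\arctan\eta$, define $s>2$ by $1-2/s=\cos\alpha$, and let $P(\zeta)=|\zeta|^{s-2}\zeta$. Along $\dot f=-e^{\mathrm i\alpha}Af$,
$$-\frac1s\frac d{dt}\sum_j|f_j|^s=\operatorname{Re}\,e^{\mathrm i\alpha}\Big(\sum_{\text{edges }jl}(f_j-f_l)\overline{(P(f_j)-P(f_l))}+\sum_jh_j|f_j|^s\Big).$$
The derivative of $P$ at $\zeta\neq0$ in direction $b$ is
$$dP_\zeta(b)=|\zeta|^{s-2}\Big(\tfrac s2b+\big(\tfrac s2-1\big)\frac\zeta{\bar\zeta}\bar b\Big),$$
and $dP_0=0$. Hence
$$\operatorname{Re}\big(e^{\mathrm i\alpha}b\,\overline{dP_\zeta(b)}\big)\ge|\zeta|^{s-2}|b|^2\big(\tfrac s2\cos\alpha-\tfrac s2+1\big)=0.$$
Integrating along the segment from $f_l$ to $f_j$ shows that every edge contributes a nonnegative amount. So the flow contracts the $\ell^s$ norm. Its $\infty$-norm is then at most
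$$N^{1/s}=N^{(1-\cos\alpha)/2}\le(\cos\alpha)^{-(\ln N)/2}=(1+\eta^2)^{(\ln N)/4}.\qquad\square$$

*Step 1: an exact solution.* Let $D=\xi\,d/d\xi$, and define the Bessel-type function
$$\Psi(\xi)=\sum_{l\ge0}\frac{\nu!\,(-\nu\xi)^l}{l!\,(\nu+l)!}.$$
Comparison of coefficients gives
$$D^2\Psi+\nu D\Psi+\nu\xi\Psi=0. \tag{8}$$
With $a(t)=\Lambda^{-12}e^{\theta t}$, the closed loop is $\ddot x+\nu\theta\dot x+\nu\theta^2aAx=0$. By (8), $x^*(t)=\Psi(a(t)A)x(0)$ solves it. The initial data of $x^*$ differ slightly from those of $x$, which is dealt with in Step 3.

*Step 2: bounds on $x^*$.* Put $w(\eta)=e^{\mathrm i\nu\eta}(1+\mathrm i\eta)^{-\nu-1}$. Fourier inversion for the Gamma density gives
$$I_l:=\int_{\mathbb R}\frac{w(\eta)}{(1+\mathrm i\eta)^l}\,d\eta=\frac{2\pi\nu^{\nu+l}e^{-\nu}}{(\nu+l)!}.$$
By Stirling's formula, $I_0\ge c/\sqrt\nu$. For $\xi\ge0$ and $j=0,1,2$, we have
$$D^j\Psi(\xi)=\frac1{I_0}\int_{\mathbb R}\pi_j(\eta)\,w(\eta)\,e^{-\xi/(1+\mathrm i\eta)}\,d\eta, \tag{9}$$
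where $\pi_0=1$, $\pi_1=\mathrm i\nu\eta$ and $\pi_2=\nu(1+\mathrm i\eta-\nu\eta^2)$. For $j=0$, expand the exponential. The other two cases follow by integration by parts, since $D$ acts on the exponential as $\mathrm i(1+\mathrm i\eta)\partial_\eta$, and $\partial_\eta((1+\mathrm i\eta)w)=-\nu\eta w$.

Take $N_0\ge e^8$, so that $8\le\nu\le N$. For either value of $p$, Lemma 2 and Bernoulli's inequality give
$$|w(\eta)|\,\|e^{-aA/(1+\mathrm i\eta)}\|_p\le(1+\eta^2)^{-\nu/4}\le(1+\nu\eta^2/8)^{-2}.$$
Substituting $\eta=y/\sqrt\nu$ in (9), we obtain
$$\|(D\Psi)(aA)\|_p\le C\sqrt\nu,\qquad\|(D^2\Psi)(aA)\|_p\le C\nu.$$
Hence $|\ddot x^*|_p\le C\nu\theta^2R$.

The same bounds hold for scalar arguments, so (8) gives $|\Psi(\xi)|\le C\sqrt\nu/\xi$ for $\xi>0$. By (1) and $a(T)=\Lambda^4$,
$$|x^*(T)|_\infty\le C\sqrt{N\nu}\,N^2\Lambda^{-4}R\le Cr/N\le r/2,$$
provided $N_0$ is large enough.

*Step 3: the initial mismatch.* Fix an eigenvalue $\lambda$ of $A$ and put $\xi(t)=\lambda a(t)$. Then $\xi(0)\le\Lambda^{-11}$ and $\xi(t)\le\Lambda^5$. In this mode, $x-x^*$ equals $e(t)$ times the coefficient of $x(0)$, where
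$$\ddot e+\nu\theta\dot e+\nu\theta^2\xi e=0.$$
The series for $\Psi$ gives $|e(0)|\le2\xi(0)$ and $|\dot e(0)|\le3\theta\xi(0)$.

Since $\xi$ increases, $e^2+\dot e^2/(\nu\theta^2\xi)$ is nonincreasing. Its initial value is at most $4\xi(0)$. Therefore
$$|e|\le2\Lambda^{-11/2},\qquad|\ddot e|\le2\nu\theta^2\big(\xi+\sqrt{\nu\xi}\big)\Lambda^{-11/2}\le4\nu\theta^2\Lambda^{-1/2}.$$
The modes are orthogonal and $\sqrt N\le\Lambda^{1/2}$, so
$$|x-x^*|_\infty\le2\Lambda^{-5}R\le r/2,\qquad|\ddot x-\ddot x^*|_\infty\le4\nu\theta^2R.$$
Thus $|x(T)|_\infty\le r$. Also $|u|_p\le(C+4)c_0^2U\le U$ if $c_0$ is small enough. $\square$

### Proof of Theorem 3

Again take $R=2$ and $U=1$. Let $m=\lfloor(\log_2N-2)/10\rfloor$, which we may assume to be large, and let $\varepsilon=10^{-3}$. We may also assume $T\le m^{3/2}$, since otherwise the claim holds.

*Step 1: a product formula.* For $\mu\in\mathbb C$, let $\varphi_t(\mu)$ solve
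$$\ddot\varphi+K\dot\varphi+\mu k\varphi=0,\qquad\varphi_0=1,\quad\dot\varphi_0=0.$$
Free motions are given by $q(t)=\varphi_t(L)q(0)$. Iteration yields $\varphi_t(\mu)=\sum_la_l(t)(-\mu)^l$, where $a_0=1$ and $a_l=\Gamma(ka_{l-1})$. Since $0\le a_l\le(t^2\max k)^l/(2l)!$, the function $\varphi_t$ is entire of order at most $1/2$.

If $\varphi_t(\mu)=0$, integration by parts gives
$$\int_0^te^{\int_0^sK}|\dot\varphi_s|^2\,ds=\mu\int_0^te^{\int_0^sK}k(s)|\varphi_s|^2\,ds.$$
The left side is positive, so $\mu$ is real and positive. Hadamard's theorem [14] states that an entire function of order less than one, with value $1$ at the origin, equals the product of the factors $1-\mu/\mu_j$ over its zeros $\mu_j$, where $\sum|\mu_j|^{-1}<\infty$. Thus
$$\varphi_t(\mu)=\prod_j(1-\mu s_j(t)),\qquad s_j(t)>0,\quad\sum_js_j(t)<\infty. \tag{10}$$

*Step 2: test motions.* Take the complete binary tree with levels $0,\dots,2m$, and a node $o$ on level $m$. Let $f$ equal $e^{-\mathrm i(l-m)/\sqrt m}$ on level $l$. On levels $1,\dots,2m-1$, the Laplacian $L_0$ of the tree satisfies $L_0f=\lambda f$, where
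$$\lambda=3\big(1-\cos m^{-1/2}\big)+\mathrm i\sin m^{-1/2}.$$
Hence $(L_0^lf)_o=\lambda^l$ for $l\le m$.

For $d\in\{1,8,\dots,8^m\}$, replace each node by $d$ copies and each edge by a complete bipartite graph. The resulting graph has fewer than $2^{5m+1}\le\sqrt N$ nodes, so Lemma 1 applies to it. On vectors that are constant over copies, its Laplacian acts as $dL_0$.

Let $y_d(t)\in\mathbb C$ be the position of a copy of $o$ in the free motion starting from $f$. Then $|\ddot y_d|\le1$, and so $|y_d|\le1+m^3/2$. Since $\|L_0\|_\infty\le6$ and $|\lambda|\le6$,
$$|y_d(t)-\varphi_t(d\lambda)|\le2\sum_{l>m}a_l(t)(6d)^l\le2^{-m}\varphi_t(-12d). \tag{11}$$

*Step 3: the winding angle.* Put $\omega=\lambda/|\lambda|$. For large $m$,
$$|\lambda|\ge\frac3{4\sqrt m},\qquad0<\operatorname{Re}\omega\le\frac2{\sqrt m}\le\frac14,\qquad\operatorname{Im}\omega\ge\frac34.$$
For $\sigma\ge0$, let $\alpha(\sigma)=-\arg(1-\omega\sigma)\in[0,\pi)$. We have $|1-\omega\sigma|^2=1-2\sigma\operatorname{Re}\omega+\sigma^2$ and $\alpha'(\sigma)=\operatorname{Im}\omega/|1-\omega\sigma|^2$. It follows that
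$$\frac\sigma3\le\alpha(\sigma)\le\frac{4\sigma}3,\qquad\ln|1-\omega\sigma|\ge-\frac{4\sigma}{\sqrt m}\qquad(\sigma\le1), \tag{12}$$
$$\ln|1-\omega\sigma|\ge\frac12\ln\frac{3\sigma}2\ge\frac{1+\ln\sigma}5\qquad(\sigma>1). \tag{13}$$

Write $\sigma_j=d|\lambda|s_j(t)$, and define
$$\Theta_d(t)=\sum_j\alpha(\sigma_j),\qquad Z_d(t)=\sum_{\sigma_j>1}(1+\ln\sigma_j).$$
The map $(t,\tau)\mapsto\varphi_t(\tau d\lambda)$ is continuous and has no zero on $[0,T]\times[0,1]$. By (10), $-\Theta_d(t)$ is the value at $\tau=1$ of its continuous argument that vanishes at $\tau=0$. So $\Theta_d$ is continuous, and $\Theta_d(0)=0$. Let $t_d$ be the first time at which $\Theta_d=\varepsilon\sqrt m$, or $T$ if there is no such time.

*Step 4: the approximation (11) is accurate until $t_d$.* On $[0,t_d]$, (12) gives $\sum_{\sigma_j\le1}\sigma_j\le3\varepsilon\sqrt m$. By (10), (12) and (13),
$$\ln|\varphi_t(d\lambda)|\ge-12\varepsilon+Z_d/5, \tag{14}$$
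$$\ln\varphi_t(-12d)\le\sum_j\ln(1+16\sqrt m\,\sigma_j)\le48\varepsilon m+Z_d\ln(17\sqrt m). \tag{15}$$

Suppose that $\ln\varphi_t(-12d)\le m/2$ at some $t\le t_d$. Then the error in (11) is at most $0.1$, so $|\varphi_t(d\lambda)|\le m^3$. By (14), $Z_d\le16\ln m$. By (15), $\ln\varphi_t(-12d)\le m/4$ for large $m$.

The continuous function $\ln\varphi_t(-12d)$ starts at $0$, so it cannot exceed $m/4$ on $[0,t_d]$. Throughout this interval, therefore,
$$\varphi_t(-12d)\le e^{m/4},\quad Z_d\le16\ln m,\quad|\varphi_t(d\lambda)|\ge0.98,\quad|y_d-\varphi_t(d\lambda)|\le0.1. \tag{16}$$

*Step 5: every $\Theta_d$ reaches $\varepsilon\sqrt m$.* Since $\Theta_d\ge\Theta_1$, it suffices to treat $d=1$. If $\Theta_1$ never reaches this value, then $t_1=T$, and (10) and (16) give $\sum_js_j(T)\le e^{m/4}$. The cycle $\mathcal C_{2^m}$ has the eigenvalue $\lambda_0=4\sin^2(\pi2^{-m})\le40\cdot4^{-m}$. Hence
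$$\varphi_T(\lambda_0)\ge1-\lambda_0\sum_js_j(T)>\tfrac12.$$
But Lemma 1, applied to the regular polygon of radius one on this cycle, gives $|\varphi_T(\lambda_0)|\le r\le1/4$. This is a contradiction.

*Step 6: each scale takes time $c\sqrt m$.* Let $d\ge8$. Then $t_d\le t_{d/8}$. By (12) and (16),
$$\Theta_{d/8}(t_d)=\sum_j\alpha(\sigma_j/8)\le\tfrac16\cdot3\varepsilon\sqrt m+16\pi\ln m\le\tfrac23\varepsilon\sqrt m.$$
So $\Theta_{d/8}$ increases by at least $\varepsilon\sqrt m/3$ during $[t_d,t_{d/8}]$. Consider its first passages in this interval through successive multiples of $\pi$. By (16) for $d/8$, at these times $\operatorname{Re}y_{d/8}$ is alternately at least $0.88$ and at most $-0.88$.

A function whose second derivative is bounded by one differs from its chord by at most $h^2/8$ on an interval of length $h$. Any three consecutive passages therefore span at least three time units. Hence $t_{d/8}-t_d\ge c\sqrt m$ for large $m$. Summing over $d=8,\dots,8^m$ gives $T\ge cm^{3/2}$. $\square$

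### Proof of Theorem 4

In this proof, constants may depend on $R,r,U$. Put $\delta=M^{-1/5}$ and suppose that $T\le M^{1/11}$. Adjacent agents may start at distance $2R$, so $\gamma(0)>2R$.

*Step 1: a symmetric motion.* Fix $y_0\in[R/2,R]$. On the real axis, start the active agent at $0$, one hub and its leaves at $y_0$, and the remaining agents at $-y_0$. By symmetry and uniqueness, the active agent stays at $0$. Let $y$ be the position of the first hub and $y+w$ that of its leaves. Their mean position is $z=y+Mw/(M+1)$, and
$$\ddot z+K\dot z=-\frac{F(t,y)}{M+1},\qquad\ddot w+K\dot w=-(M+1)F(t,w)+F(t,y).$$
Let $t_0$ be the first time at which $\gamma=y_0+2\delta$, or $T$ if there is none.

*Step 2: the hub hardly moves before $t_0$.* Consider an initial part of $[0,t_0]$ on which $|y-y_0|\le\delta$ and $|w|\le\delta$. There $\gamma\ge R/2$ and $y/\gamma\le1-\delta/(2R)$. Since $W'(\xi)/\xi$ is increasing,
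$$0\le F(t,y)\le Q/\gamma^2,\qquad Q=C\delta^{-1}\ln(1/\delta).$$
The bound on the kernel of $\Gamma$ then gives $|z-y_0|\le CQT^2/M$.

Let $E=\dot w^2/2+(M+1)W(|w|/\gamma)$, so that $E(0)=0$. For small $\xi$ we have $\xi W'(\xi)\le4W(\xi)$. As $\dot\gamma\le0$, it follows that
$$\dot E\le|\dot w|\frac Q{\gamma^2}-4\frac{\dot\gamma}\gamma E,\qquad\text{and so}\qquad\frac d{dt}(\gamma^4E)\le Q\sqrt{2\gamma^4E}.$$
Thus $\gamma^2\sqrt{2E}\le QT$. Since $W(\xi)\ge\xi^2/2$, we get $|w|\le CQT/\sqrt M$.

Both $QT^2/M$ and $QT/\sqrt M$ are $o(\delta)$, because $\frac15+\frac1{11}-\frac12<-\frac15$. For large $M$, the assumed bounds on $|y-y_0|$ and $|w|$ therefore improve to $\delta/2$. By continuity, they hold on all of $[0,t_0]$.

*Step 3: the performance function must decrease slowly.* Put $h=\sqrt{\delta/U}$. By (5) and $|\ddot y|\le U$, we have $y>y_0-4\delta>r$ up to time $\min\{T,t_0+h\}$. Hence $t_0+h<T$, and $\gamma(t_0+h)>y(t_0+h)>y_0-4\delta$.

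So $\gamma$ does reach $y_0+2\delta$, and it then needs more than time $h$ to fall by $6\delta$. Apply this with $y_0=R-6l\delta$ for $0\le l\le R/(12\delta)$. It follows that
$$T\ge\frac{Rh}{12\delta}=cM^{1/10},$$
which contradicts $T\le M^{1/11}$ for large $M$. Therefore $T>M^{1/11}\ge N^{1/12}$ for large $N$. $\square$

### Proof of Proposition 1

Since $UT^2/2>R-r$, there is a smooth function $s>0$ on $[0,T]$ with
$$s(0)=1,\qquad\dot s(0)=\ddot s(0)=0,\qquad|\ddot s|<U/R,\qquad s(T)<r/R.$$
Put $b=-\dot s/s$. For an eigenvalue $\lambda$ of $A$, let $\mu=k\lambda$. Let $y$ be the modal solution with $y(0)=1$ and $\dot y(0)=0$, and put $e=\dot y+by$. Then $e(0)=0$ and
$$\dot y=-by+e,\qquad\dot e=-(\mu-b)e-(\ddot s/s)y,\qquad\ddot y=-\mu e.$$
Gronwall's inequality bounds $y^2+e^2$ uniformly in $\mu\ge0$. As $\mu\to\infty$, the second equation gives $e=O(1/\mu)$, and the first then gives $y\to s$ uniformly.

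The function $\zeta=\mu e+(\ddot s/s)y$ satisfies $\zeta(0)=0$ and $\dot\zeta=-\mu\zeta+O(1)$. Hence $\zeta\to0$ and $\ddot y\to\ddot s$ uniformly. By (1), $\mu\ge k/N^2$. As $k\to\infty$, therefore, $x\to s\,x(0)$ and $u\to\ddot s\,x(0)$, uniformly in time, in the network and in the initial state. A sufficiently large $k$ meets both bounds of Definition 2. $\square$
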